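# Shearing Muon-C: Optimal Unitary Critical Grids for Convolutional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-C polarizes the transfer matrix of a convolutional kernel on a tensor grid with one frequency per tap. We study how far its worst-case, single-step guarantee can be raised by moving these frequencies while keeping the transform unitary. Up to translation, the tensor grid is the unique worst choice. For $3\times3$ kernels, flattening the taps and applying one DFT of length nine is optimal among unitary grids. This raises the guaranteed fraction of the convolution-norm optimum from $9/25$ to about $0.4016$, with no extra polar factors. For kernels of side $k\to\infty$ in dimension $d\le3$, the best unitary grid improves on Muon-C by a factor tending to $(\pi/2)^{d-1}$. For every box-shaped kernel, we construct a unitary grid whose Lebesgue constant is within an absolute factor of the norm of the Fourier projection. This is optimal up to that factor among all interpolation grids, whereas the tensor grid loses a factor exponential in $d$.

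**Keywords:** Muon, Convolutional kernels, Lebesgue constants, Cube tilings, Lower bounds.

## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum, which is the steepest direction under the spectral norm (Jordan et al., 2024). For a convolution, the corresponding norm is the largest spectral norm of the transfer matrix over all frequencies. A kernel with $n$ taps can prescribe that matrix at only $n$ frequencies, so polarizing every frequency independently is not possible.

Qing and Li (2026) address this with Muon-C. They sample the transfer matrix at exactly $n$ frequencies through the unitary DFT, polarize each sample, and invert the transform. For $3\times3$ kernels, the rescaled update achieves at least $9/25$ of the best linearized decrease. Their guarantee for the usual unfolding is $1/3$.

Their construction asks for blocks that are values of the transfer matrix, for one block per tap, and for a unitary transform. In one dimension, these requirements force an equispaced grid. In two or more dimensions they leave freedom, because parallel lines of the grid can be shifted independently. We call any frequency set meeting the requirements a *unitary critical grid*, and we ask which one is best.

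The tensor grid is a poor choice because all its parallel lines interpolate worst at the same location. Shifting the lines separates these locations, so that the worst error along a line is replaced by something close to its average. We show how much this gains and where it stops. Throughout, kernels have box-shaped support and stride one, and polar factors are exact.

We make four contributions.

- **The tensor grid is worst.** With at least three input and three output channels, the worst-case efficiency is exactly the reciprocal of a Lebesgue constant. Thus $9/25$ cannot be improved for Muon-C itself. Every unitary critical grid other than a translated tensor grid has a strictly smaller constant.
- **Exact optima for small kernels.** For $2\times2$ and $3\times3$ kernels, the DFT of the flattened kernel is optimal among unitary critical grids.
- **Sharp asymptotics for $d\le3$.** As the side length grows, the best unitary critical grid improves on Muon-C by a factor tending to $(\pi/2)^{d-1}$.
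- **A dimension-free bound.** In every dimension, some unitary critical grid is within an absolute constant of the classical lower bound for all interpolation grids.

Section 2 discusses earlier work, and Section 3 reduces the problem to Lebesgue constants. Section 4 gives bounds that hold across grids. Section 5 gives the matching constructions, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Related Work

*Muon for convolution.* Qing and Li (2026) is the closest work, and the guarantee in Proposition 1 is their argument applied to a general grid. Bernstein and Newhouse (2025) polarize each tap separately, and Bogachev et al. (2026) select among tensor unfoldings. Boissin et al. (2026) alternate Newton–Schulz steps with cropping. We keep the single round of $n$ polar blocks used by Muon-C and vary only the frequencies.

*Interpolation nodes.* On the circle, equispaced nodes minimize the Lebesgue constant (see de Boor and Pinkus, 1978; Brutman and Pinkus, 1980). Our results show that this optimality does not pass to tensor products. Non-product nodes have been studied for other polynomial spaces, with $\log^2$ growth proved for Padua points (Bos et al., 2006) and observed for Fibonacci lattices (Suryanarayana et al., 2015). Flattening a multidimensional filter is the helix transform of Claerbout (1998). Its optimality in Theorem 5 is, to our knowledge, new.

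*Cube tilings.* Orthogonal exponential bases of a cube correspond to cube tilings (Lagarias et al., 2000). The sheared sets we use, and their completeness in the plane, appear in Jorgensen and Pedersen (1999, Theorems 2.2 and 3.2). Lemma 8 is a version of a counting argument familiar from this subject (cf. Kisielewicz and Przesławski, 2008). Our contribution is to optimize the Lebesgue constant over these sets.

*Projection constants.* The Fourier projection has the smallest norm among projections onto a space of trigonometric polynomials. This is the Lozinski–Kharshiladze theorem; see Defant et al. (2022) for multivariate versions. For general function spaces, interpolation can be much worse than the best projection, which motivates oversampling (Krieg et al., 2024). Theorem 6 shows that on boxes the loss is bounded independently of dimension and degree. Its proof uses a net argument of Salem–Zygmund type (Kahane, 1985).

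## 3 Critical Grids as Norm Oracles

Write $[k]=\{0,\dots,k-1\}$. A kernel $U$ has taps $U_u\in\mathbb R^{C_{\rm out}\times C_{\rm in}}$ indexed by $u\in[k_1]\times\dots\times[k_d]$, where all $k_i\ge2$. Put $n=\prod_i k_i$. We measure frequency by $x\in\prod_i\mathbb R/k_i\mathbb Z$, so that the tensor grid of Muon-C consists of the integer points. Define

$$
A_U(x)=\sum_uU_u\,e^{-2\pi\mathrm i\sum_iu_ix_i/k_i},\qquad 
\|U\|_{\rm conv}=\max_x\|A_U(x)\|_{\rm op}.
$$

Let $\ell(x)=n^{-1}\sum_ue^{-2\pi\mathrm i\sum_iu_ix_i/k_i}$. With $J_k=[k]-(k-1)/2$, set

$$
D_k(x)=\frac1k\sum_{j\in J_k}e^{2\pi\mathrm ijx/k}=\frac{\sin\pi x}{k\sin(\pi x/k)},\qquad w_k=|D_k|.
$$

Then $|\ell(x)|=\prod_iw_{k_i}(x_i)$.

A set $T$ of $n$ frequencies is a **unitary critical grid** if $U\mapsto(n^{-1/2}A_U(t))_{t\in T}$ is unitary on complex kernels. The rows of this transform have inner products $\ell(t-t')$. Hence unitarity is equivalent to Keller's condition:

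$$
\text{for all distinct }t,t'\in T,\text{ some axis }i\text{ has }t_i-t_i'\in\mathbb Z\setminus k_i\mathbb Z. \tag{1}
$$

Expansion in the orthonormal rows gives

$$
A_U(x)=\sum_{t\in T}\ell(x-t)A_U(t),\qquad \sum_{t\in T}|\ell(x-t)|^2=1. \tag{2}
$$

The Lebesgue function and Lebesgue constant of $T$ are

$$
F_T(x)=\sum_{t\in T}|\ell(x-t)|,\qquad\kappa(T)=\max_xF_T(x).
$$

Call $T$ **symmetric** if $T=-T$. For such a grid and a real momentum $M\ne0$, define the update $O$ by $A_O(t)=\operatorname{polar}(A_M(t))$ for $t\in T$, using the canonical partial polar factor. Conjugate symmetry makes $O$ real. On the tensor grid, $-O$ is the Muon-C direction up to scale. Its efficiency is

$$
\operatorname{eff}_T(M)=\frac{\langle M,O\rangle/\|O\|_{\rm conv}}{\max_{\|V\|_{\rm conv}\le1}\langle M,V\rangle}.
$$

This definition allows each update to be rescaled by its exact convolution norm.

**Proposition 1 (Exact worst-case efficiency).** *For a symmetric unitary critical grid, $\operatorname{eff}_T(M)\ge1/\kappa(T)$ for all $M\neq0$. If $C_{\rm in},C_{\rm out}\ge3$, then $\inf_M\operatorname{eff}_T(M)=1/\kappa(T)$.*

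Our bounds involve the one-dimensional Lebesgue function, its maximum and its mean:

$$
\lambda_k(x)=\sum_{p\in[k]}w_k(x-p),\qquad\Lambda_k=\max\lambda_k,\qquad L_k=\int_0^1\lambda_k .
$$

For example, $\Lambda_3=5/3$ and $L_3=1/3+2\sqrt3/\pi\approx1.436$. The following facts are classical.

**Lemma 2 (One axis).** *Let $k\ge2$.*

1. *The function $\lambda_k$ is positive, has period one, and is maximal only at $x\equiv1/2\pmod 1$. Moreover, $1<L_k<\Lambda_k<\frac\pi2L_k$.*
2. *Its Fourier coefficients satisfy $|\widehat\lambda_k(m)|\le L_k/(4m^2-1)$ for $m\ne0$.*
3. *$\Lambda_k=\frac2\pi\log k+O(1)$ and $L_k=\frac4{\pi^2}\log k+O(1)$.*

## 4 From the Tensor Grid to Sheared Grids

### 4.1 The Tensor Grid Is the Worst Unitary Grid

**Theorem 3 (Range of the Lebesgue constant).** *Every unitary critical grid satisfies*

$$
\prod_iL_{k_i}\le\kappa(T)\le\prod_i\Lambda_{k_i}.
$$

*Equality holds on the right exactly when $T$ is a translate of the tensor grid.*

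The left inequality is the classical projection bound. It also holds for the Lebesgue constant of every non-unitary interpolation grid.

### 4.2 Shearing and Its Limit

Let $T$ be a unitary critical grid, and add an axis of length $k$. For arbitrary shifts $s_t$, the **sheared grid**

$$
T'=\{(t,s_t+q):t\in T,\ q\in[k]\}
$$

satisfies (1). Its Lebesgue function is

$$
F_{T'}(x,y)=\sum_{t\in T}|\ell(x-t)|\,\lambda_k(y-s_t). \tag{3}
$$

With equal shifts, the new axis costs a factor $\Lambda_k$. Well-spread shifts bring the cost toward $L_k$. The first axis has no earlier axis to average over, and so it still costs $\Lambda_k$.

Call a grid **layered** if one coordinate is constant modulo one on all its nodes. Repeated shearing gives layered grids, but there are others. A familiar example for $2\times2\times2$ kernels consists of $(0,0,0)$, $(1,1,1)$ and the cyclic permutations of $(\frac12,0,1)$ and $(\frac32,0,1)$. Such grids might seem able to average over every axis. The next result rules out any gain from them for large three-dimensional kernels.

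**Theorem 4 (One axis keeps its full cost).** *Let $T$ be a unitary critical grid with $k_1=\dots=k_d=k$. Then*

$$
\kappa(T)\ge\Lambda_kL_k^{d-1}
$$

*if $T$ is layered, if $d\le2$, or if $d=3$ and $k$ exceeds an absolute constant.*

The three-dimensional list in the arXiv version of Jorgensen and Pedersen (1999, Theorem 3.3) contains only layered sets and omits the example above. We therefore derive the structure we need directly.

## 5 Optimal Unitary Critical Grids

### 5.1 Small Kernels

For a $k\times k$ kernel, define the **helical grid** $H_k=\{(j,j/k):j\in[k^2]\}$. It is symmetric, and it is the sheared grid with $s_p=p/k$. Its samples are

$$
A_U(j,j/k)=\sum_{u,v}U_{uv}\,e^{-2\pi\mathrm ij(ku+v)/k^2},
$$

which form the length-$k^2$ DFT of the taps in row-major order.

**Theorem 5 (Exact optima).** *For $k=2$ and $k=3$, the grid $H_k$ minimizes $\kappa$ over all unitary critical grids for $k\times k$ kernels. The minima satisfy*

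$$
\kappa(H_2)=\sqrt{2+\sqrt2},\qquad 2.4902<\kappa(H_3)<2.4904 .
$$

Equation (8) gives $\kappa(H_3)$ exactly as a one-variable maximum. The step from unfolding to Muon-C raises the $3\times3$ guarantee by 8%. The helical grid raises it by a further 11.5%, and no unitary critical grid does better.

### 5.2 Large Kernels and Many Axes

**Theorem 6 (Matching constructions).**

*(a) For $k\times k$ kernels, $T=\{(p,\sqrt2\,p+q):p\in J_k,\ q\in[k]\}$ is a symmetric unitary critical grid with $\kappa(T)\le(\Lambda_k+5)L_k$.*

*(b) There is an absolute constant $C$ such that, for all $d$ and all $k_1,\dots,k_d\ge2$, repeated shearing gives a symmetric unitary critical grid with*

$$
\kappa(T)\le\left(\frac\pi2+\frac{C}{\sqrt{\log\max_ik_i}}\right)\prod_{i=1}^dL_{k_i}.
$$

Unitarity is what makes (b) independent of $d$. By (2), the weights in (3) always have Euclidean norm one, while their largest sum grows geometrically with the number of axes. Random shifts therefore cause relative errors that are summable over the axes.

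**Corollary 7 (How far Muon-C can be improved).** *Let $\kappa^\star_{k,d}$ be the infimum of $\kappa$ over symmetric unitary critical grids for $d$-dimensional kernels of side $k$.*

1. *For $d\le3$ and $k\to\infty$,*
$$
\kappa^\star_{k,d}\sim\frac\pi2\Big(\frac4{\pi^2}\log k\Big)^d,\qquad\frac{\Lambda_k^d}{\kappa^\star_{k,d}}\to\Big(\frac\pi2\Big)^{d-1}.
$$
2. *For all $k\geq2$ and $d$, we have $L_k^d\le\kappa^\star_{k,d}\le C'L_k^d$, with $C'$ absolute.*

For side three, Muon-C thus loses a factor of order $(\Lambda_3/L_3)^d$, where $\Lambda_3/L_3\approx1.16$. Table 1 summarizes the planar case.

| Geometry | $2\times2$ | $3\times3$ | $k\times k$, leading term |
|---|---|---|---|
| Unfolding (bound of Qing and Li) | 2 | 3 | $k$ |
| Muon-C | 2 | 2.778 | $(4/\pi^2)\log^2k$ |
| **Best unitary critical grid** | **1.848** | **2.490** | $(8/\pi^3)\log^2k$ |
| Classical lower bound for all grids | 1.621 | 2.062 | $(16/\pi^4)\log^2k$ |

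*Table 1: Distortion relative to the convolution norm. The guaranteed efficiency is its reciprocal.*

### 5.3 The Modified Update

For a $3\times3$ kernel, the shaping step becomes:

1. Reshape the momentum to $C_{\rm out}\times C_{\rm in}\times9$.
2. Apply a real-input DFT of length nine along the last axis.
3. Polarize the resulting five channel matrices.
4. Invert the DFT and restore the kernel shape.

One of the five matrices is real and four are complex, exactly as for Muon-C after conjugate pairs are identified. A general sheared transform takes one DFT per axis, preceded by multiplication with the phases $e^{-2\pi\mathrm ius_t/k}$.

## 6 Discussion

The requirements behind Muon-C define a family of grids, and the tensor grid is the worst member of it. The improvement has a cost in symmetry. A planar unitary critical grid is layered, so if it is also invariant under a quarter turn, both coordinates are constant modulo one. It is then a translated tensor grid. Every better grid must therefore treat the two axes differently.

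Our results concern the worst case of one linearized step. We report no training experiments, and Boissin et al. (2026) found that closer agreement with the convolution operator need not improve training.

Two mathematical questions remain. For $d\ge4$, we do not know whether non-layered unitary grids can beat the factor $\pi/2$ as $k\to\infty$. For non-unitary planar grids, we locate the optimum only between the last two rows of Table 1.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Unitarity gives $\langle M,V\rangle=n^{-1}\sum_t\operatorname{Re}\langle A_M(t),A_V(t)\rangle$. For $\|V\|_{\rm conv}\le1$, this is at most $n^{-1}\sum_t\|A_M(t)\|_{\rm nuc}=\langle M,O\rangle$. By (2), $\|O\|_{\rm conv}\le\kappa(T)$. The first claim follows.

For the second, let $x^*$ maximize $F_T$, and choose unimodular $\eta_t$ with $\eta_t\ell(x^*-t)=|\ell(x^*-t)|$. Let $\Pi$ be the orthogonal projection onto $v=(1,\mathrm i)/\sqrt2$, so that $\overline\Pi=I-\Pi$. Define a two-channel kernel $W$ by

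$$
A_W(t)=\eta_t\Pi+\overline{\eta_{-t}}\,\overline\Pi,\qquad t\in T.
$$

These matrices are unitary, and $A_W(-t)=\overline{A_W(t)}$, so $W$ is real. By (2), $A_W(x^*)v=\kappa(T)v$.

Let $\delta$ be the scalar kernel with $A_\delta\equiv1$. Take $M=\delta\oplus\varepsilon W$ with $\varepsilon>0$, padded with zero channels. Then $O=\delta\oplus W$, so $\langle M,O\rangle=1+2\varepsilon$ and $\|O\|_{\rm conv}=\kappa(T)$. The choice $V=\delta\oplus0$ shows that the optimum is at least one. Hence $\operatorname{eff}_T(M)\le(1+2\varepsilon)/\kappa(T)$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 2

For $0\le x\le1$ we have $\lambda_k(x)=\sum_{p\in[k]}(-1)^pD_k(x+p)$. Summing the geometric series in $p$ gives

$$
\lambda_k(x)=\frac1k\sum_{j\in J_k}\frac{\cos\big(2\pi j(x-\frac12)/k\big)}{\cos(\pi j/k)}. \tag{4}
$$

This is a positive combination of the functions $\cos(2\pi b(x-\frac12))$ with $|b|<1/2$. Each is positive and peaks at $1/2$, strictly if $b\ne0$. Its mean is $\sin(\pi b)/(\pi b)>2/\pi$, and its $m$th Fourier coefficient is that mean times $b^2/(b^2-m^2)$. The mean of (4) is an average of values $\tan(\pi b)/(\pi b)$, so it exceeds one. This proves parts 1 and 2.

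In $\lambda_k(x)=\sum_{p\in[k]}\sin(\pi x)/(k\sin(\pi(x+p)/k))$, the first and last terms are at most one. Apply $1/\sin y=1/y+1/(\pi-y)+O(1)$ to the others. This gives $\lambda_k(x)=\frac2\pi\sin(\pi x)\log k+O(1)$ uniformly on $[0,1]$, which proves part 3. ∎

### A.3 A Partition Lemma and the Proof of Theorem 3

Let $T$ be a unitary critical grid. For each axis $i$ and each residue $a\in\mathbb R/\mathbb Z$ occurring among the $t_i$, introduce a variable $Z_{i,a}$. It ranges over the $k_i$ points of $\mathbb R/k_i\mathbb Z$ congruent to $a$. For $t\in T$, define the set of assignments

$$
E_t=\{Z_{i,\,t_i\bmod1}=t_i\text{ for all }i\}.
$$

**Lemma 8.** *The sets $E_t$ partition all assignments. Consequently, if each $\nu_i:\mathbb R/k_i\mathbb Z\to[0,1]$ sums to one on every residue class modulo one, then $\mu(t)=\prod_i\nu_i(t_i)$ is a probability distribution on $T$.*

*Proof.* By (1), the $n$ sets are disjoint. Each contains exactly a fraction $1/n$ of the assignments, so together they contain all of them. If the variables are drawn independently according to the $\nu_i$, then $\mu(t)=\Pr(E_t)$. ∎

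*Proof of Theorem 3.* Fix $x$ and take $\nu_i(z)=w_{k_i}(x_i-z)/\lambda_{k_i}(x_i-z)$. Then

$$
F_T(x)=\sum_{t\in T}\mu(t)\prod_i\lambda_{k_i}(x_i-t_i)\le\prod_i\Lambda_{k_i}.
$$

Suppose equality holds. By Lemma 2, $\mu$ is supported on the translated tensor grid $G=\{z:x_i-z_i\equiv\frac12\pmod 1\text{ for all }i\}$. The numbers $\prod_i\nu_i(z_i)$, $z\in G$, are positive and sum to one. Those with $z\in T$ already sum to one, so $T=G$. Conversely, a translated tensor grid attains equality because its Lebesgue function factors.

For the lower bound, interpolation on any grid is a projection from continuous functions onto complex scalar transfer functions. Its norm is the Lebesgue constant. Averaging its conjugates by translations cannot increase the norm. The average is the Fourier projection, whose norm is the mean of $n|\ell|$, namely $\prod_iL_{k_i}$. ∎

### A.4 Proof of Theorem 4

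**Layered grids.** Suppose $t_1\equiv a\pmod 1$ on $T$. Nodes with the same first coordinate satisfy (1) in the remaining coordinates. They give orthogonal vectors in dimension $k^{d-1}$, so there are at most $k^{d-1}$ of them. Each of the $k$ possible first coordinates therefore occurs exactly $k^{d-1}$ times. Since $w_k$ has mean $L_k/k$, the average of $F_T$ over $x_2,\dots,x_d$ is $\lambda_k(x_1-a)L_k^{d-1}$. Take $x_1=a+\frac12$.

**Dimensions one and two.** Let $R$ be the set of nodes reduced modulo one. By (1), any two elements of $R$ agree in some coordinate. This settles $d=1$. For $d=2$, suppose two elements differ in the first coordinate. They share the second. Any other element differs from one of them in the first coordinate, so it shares the second as well. Thus $T$ is layered.

It remains to treat non-layered grids with $d=3$.

**Step 1: structure.** If all pairs in $R$ agreed in at least two coordinates, $R$ would lie on an axis-parallel line and $T$ would be layered. So, after permuting axes, $R$ contains $(o_1,o_2,e_3)$ and $(o_1,e_2,o_3)$ with $e_2\ne o_2$ and $e_3\ne o_3$.

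Some third element has first coordinate $e_1\ne o_1$. To agree somewhere with both elements, it must be $(e_1,o_2,o_3)$ or $(e_1,e_2,e_3)$. Exchanging the names $o$ and $e$ on the last two axes if necessary, we may assume the former. An element that agrees somewhere with each of these three either matches $o$ in at least two coordinates or equals $e=(e_1,e_2,e_3)$.

Suppose $e\in R$. Every element must also agree somewhere with $e$, so $R$ consists of exactly these four elements. Each pair of them shares exactly one variable $Z_{i,a}$, and different pairs share different variables. By (1), the two classes of nodes in a pair use disjoint sets of values of their shared variable.

Arrange the four classes in a cycle. For each class, set the variable it shares with the next class to a value used by that next class. Any such assignment lies in no $E_t$, contradicting Lemma 8. Hence $e\notin R$.

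Translate $T$ so that $o=0$. Every node now has at most one non-integer coordinate. Let $T^{(i)}$ contain the nodes whose $i$th coordinate is not an integer, and let $T^{(0)}$ contain the rest.

**Step 2: reduction to four masses.** Let $|z|$ denote the distance to zero in $\mathbb R/k\mathbb Z$. Let $\nu(z)$ be $1/(1+|z|)$, normalized to sum to one on each residue class. The normalizing sums are $2\log k+O(1)$, uniformly over classes. For $x\in[0,1]$,

$$
w_k(x-z)\ge\frac{|\sin\pi(x-z)|}{\pi(1+|z|)}\ge\Big(\frac2\pi\log k-O(1)\Big)\nu(z)\,|\sin\pi(x-z)|.
$$

With $\mu(t)=\prod_i\nu(t_i)$, it follows that

$$
\kappa(T)\ge\Big(\frac2\pi\log k-O(1)\Big)^3\,\Gamma,\qquad
\Gamma=\max_{x\in[0,1]^3}\sum_t\mu(t)\prod_i|\sin\pi(x_i-t_i)|. \tag{5}
$$

Put $m_i=\mu(T^{(i)})$, so that $m_0+m_1+m_2+m_3=1$. By (1), the nodes of $T^{(1)}$ and $T^{(2)}$ use disjoint sets of third coordinates, and similarly for the other pairs.

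Let $a$ be the probability that $Z_{1,0}$ is a first coordinate used by $T^{(3)}$. Define $b$ likewise from $Z_{2,0}$ and $T^{(1)}$, and $c$ from $Z_{3,0}$ and $T^{(2)}$. Independence gives

$$
m_1\le b(1-c),\qquad m_2\le c(1-a),\qquad m_3\le a(1-b).
$$

Therefore, by the arithmetic–geometric mean inequality,

$$
m_0\ge abc+(1-a)(1-b)(1-c)\ge2\sqrt{m_1m_2m_3}. \tag{6}
$$

**Step 3: a random test frequency.** For $0\le\phi\le\pi/2$ and every $\theta$,

$$
\frac{\cos\phi}2\sum_\pm|\cos(\theta\pm\phi)|+\frac{\sin\phi}2\int_{-\phi}^{\phi}|\cos(\theta-\xi)|\,d\xi=\max\{|\cos\theta|,\sin\phi\}.
$$

To check this, reduce to $0\le\theta\le\pi/2$. If $\theta\le\pi/2-\phi$, the two terms are $\cos^2\phi\cos\theta$ and $\sin^2\phi\cos\theta$. Otherwise they are $\sin\phi\cos\phi\sin\theta$ and $\sin\phi\,(1-\cos\phi\sin\theta)$.

The left side integrates $|\cos(\theta-\xi)|$ against a positive measure of mass $h(\phi)=\cos\phi+\phi\sin\phi$. Draw $\xi_i$ independently from the normalized measures with parameters $\phi_i$, and set $x_i=\frac12+\xi_i/\pi$. The mean of $|\sin\pi(x_i-t_i)|$ is $1/h(\phi_i)$ when $t_i$ is an integer, and is always at least $\sin\phi_i/h(\phi_i)$. Thus

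$$
\Gamma\ge\frac{m_0+\sum_{i=1}^3m_i\sin\phi_i}{h(\phi_1)h(\phi_2)h(\phi_3)}. \tag{7}
$$

If $m_0\ge1/6$, take all $\phi_i=\pi/6$. Since $h(\pi/6)^3<1.435$, we get $\Gamma\ge(1+m_0)/2.87>0.406$.

If $m_0<1/6$, order the axes so that $m_1\le m_2\le m_3$. Then $m_3>1/4$, and (6) gives $m_1\le m_0$. Hence

$$
m_2m_3\ge m_1(m_2+m_3-m_1)=m_1(1-m_0-2m_1)\ge m_1/2,
$$

and (6) now gives $m_1\le m_0/\sqrt2$. Take $\phi_1=0$ and $\phi_2=\phi_3=\pi/4$. The denominator of (7) is less than $1.6$. The numerator is at least $1/\sqrt2-(1/\sqrt2-1/2)m_0>0.67$. Again $\Gamma>0.406$.

By Lemma 2, $\Lambda_kL_k^2=(4/\pi^2+o(1))(\frac2\pi\log k)^3$. Since $4/\pi^2<0.4053$, inequality (5) proves the claim for all large $k$, uniformly in $T$. ∎

### A.5 Proof of Theorem 5

By A.4 and (1), every planar unitary critical grid has the form $\{(p,s_p+q):p,q\in[k]\}$, up to a translation and an exchange of axes. We may therefore use (3).

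**The case $k=2$.** The weights are $|\cos(\pi x/2)|$ and $|\sin(\pi x/2)|$, and $\lambda_2(y)^2=1+|\sin\pi y|$. Put $s=s_1-s_0$. Maximizing first over $x$ and then over $y$ gives

$$
\kappa^2=2+\max_y\big(|\sin\pi y|+|\sin\pi(y-s)|\big)=2+2\max\Big\{\Big|\cos\frac{\pi s}2\Big|,\Big|\sin\frac{\pi s}2\Big|\Big\}.
$$

The minimum is $2+\sqrt2$, attained at $s=1/2$.

**The case $k=3$.** As $x$ varies, the weights $W_p=w_3(x-p)$ run through all permutations of

$$
\alpha=\frac{1+c+\sqrt3\sigma}3,\qquad\beta=\frac{1+c-\sqrt3\sigma}3,\qquad\gamma=\frac{2c-1}3,
$$

where $c=\cos b$, $\sigma=\sin b$ and $0\le b\le60^\circ$. Indeed, $x\in[0,\frac12]$ gives these values with $b=120^\circ(\frac12-x)$. The maps $x\mapsto x+1$ and $x\mapsto-x$ give all permutations. We have

$$
\alpha\ge\beta\ge\gamma\ge0,\qquad\alpha^2+\beta^2+\gamma^2=1,\qquad\alpha\beta=\gamma(\alpha+\beta).
$$

By (4), $\lambda_3(y)=\frac13+\frac43\max_{r\in\mathbb Z}\cos\frac{2\pi}3(y-\frac12-r)$. Hence

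$$
\max_yF_T(x,y)=\frac{1+4c}9+\frac43\max_{r\in\mathbb Z^3}\Big|\sum_pW_p\,e^{2\pi\mathrm i(s_p+r_p)/3}\Big|.
$$

*Value for $H_3$.* Here the three exponentials are distinct ninth roots of unity. Their pairwise angles are at least $40^\circ$, and one is at least $80^\circ$. The squared modulus is therefore at most

$$
Q=1+2(\alpha\beta+\alpha\gamma)\cos40^\circ+2\beta\gamma\cos80^\circ .
$$

Equality holds for three consecutive roots with $\alpha$ on the middle one. Substituting the weights gives

$$
\kappa(H_3)=\max_{0\le b\le60^\circ}\Phi,\qquad
\Phi=\frac{1+4c}9+\frac43\sqrt Q,\qquad 
Q=1+(2c-1)\big(q_0(1+c)+q_1\sigma\big), \tag{8}
$$

where

$$
q_0=\tfrac29(3\cos40^\circ+\cos80^\circ)=0.5492847\ldots,\qquad 
q_1=\tfrac{2\sqrt3}9(\cos40^\circ-\cos80^\circ)=0.2280134\ldots
$$

At $\sigma=0.06$, we find $\Phi=2.49027\ldots$. For the upper bound, $c\le1-\sigma^2/2$ and $(2c-1)(1+c)=1+c-2\sigma^2$ give $Q\le1+2q_0+q_1\sigma-\frac52q_0\sigma^2$. Using $\sqrt Q\le(Q+1.452^2)/2.904$, we obtain

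$$
\Phi\le2.4871+0.1047\sigma-0.8527\sigma^2<2.4904 .
$$

This also shows that a maximizer has $\sigma<1/8$, and hence $\beta>1/2$.

*Optimality.* Fix $\alpha,\beta,\gamma$ at a maximizer of (8), and let the shifts be arbitrary. They cut $\mathbb R/\mathbb Z$ into three arcs of lengths $g_1\le g_2\le g_3$, possibly zero. Choose $r$ so that, up to a common translation, the points $s_p+r_p$ are $-g_1,0,g_2$. Choose $x$ so that they carry the weights $\beta,\alpha,\gamma$, respectively. With $\theta_i=120^\circ g_i$, the squared modulus is

$$
\Psi(\theta_1,\theta_2)=1+2\alpha\beta\cos\theta_1+2\alpha\gamma\cos\theta_2+2\beta\gamma\cos(\theta_1+\theta_2).
$$

The pair $(\theta_1,\theta_2)$ lies in the triangle with vertices $(0,0)$, $(0,60^\circ)$ and $(40^\circ,40^\circ)$. All three cosine arguments lie in $[0,80^\circ]$ there. So $\Psi$ is concave, and its minimum is attained at a vertex.

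Clearly $\Psi(0,0)\ge\Psi(40^\circ,40^\circ)=Q$. The identity $\alpha\beta=\gamma(\alpha+\beta)$ gives

$$
\Psi(0,60^\circ)-Q=\gamma\big[(3-4\cos40^\circ)\alpha+(3-2\cos40^\circ-2\cos80^\circ)\beta\big]\ge\gamma\,(1.1\beta-0.07\alpha)\ge0 .
$$

Thus $\Psi\ge Q$ on the triangle, and $\kappa(T)\ge\kappa(H_3)$. ∎

### A.6 Proof of Theorem 6

**Part (a).** The grid is sheared, and it is symmetric because $J_k=-J_k$. Fix $x$ and put $W_p=w_k(x-p)$ for $p\in J_k$. Expanding $\lambda_k$ in (3) and using Lemma 2 gives

$$
F_T(x,y)\le L_k\Big(\Lambda_k+2\sum_{m\ge1}\frac{|S_m|}{4m^2-1}\Big),\qquad S_m=\sum_pW_p\,e^{2\pi\mathrm im\sqrt2p}.
$$

If $r$ is the integer nearest to $m\sqrt2$, then $|2m^2-r^2|\ge1$, so $|m\sqrt2-r|\ge1/(4m)$. Partial sums of $e^{2\pi\mathrm im\sqrt2p}$ therefore have modulus at most $2m$.

For $\tau>0$, split $W_p=\min(W_p,\tau)+(W_p-\tau)_+$. The weight $W_p$ is nonincreasing in the cyclic distance from $p$ to $x$. So the first part has maximum at most $\tau$ and total variation at most $2\tau$. By Abel summation, it contributes at most $6m\tau$ to $|S_m|$. The second part is at most $W_p^2/(4\tau)$, so by (2) it contributes at most $1/(4\tau)$.

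Taking $\tau=(24m)^{-1/2}$ gives $|S_m|\le\sqrt{6m}$. Finally,

$$
2\sum_{m\ge1}\frac{\sqrt{6m}}{4m^2-1}\le\frac{2\sqrt6}3\sum_{m\ge1}m^{-3/2}\le2\sqrt6<5 .
$$

**Part (b).** Order the axes so that $k_1$ is largest. Put $P_j=\prod_{i\le j}L_{k_i}$ and $n_j=\prod_{i\le j}k_i$. All implied constants below are absolute. Lemma 2 gives $L_k\ge1+c_0\log k$ for some absolute $c_0>0$. With $\rho=1+c_0\log2$, it follows that

$$
P_j\ge P_1\rho^{j-1}\ge\rho^j,\qquad\log n_j=O(P_j). \tag{9}
$$

We build symmetric unitary critical grids $T_j$ on the first $j$ axes, each with at most one node satisfying $t=-t$. Write $\kappa_j=\kappa(T_j)$. Start with $T_1=J_{k_1}$, for which $\kappa_1/P_1<\pi/2$.

*Random shear.* Given $T_j$, let $k=k_{j+1}$. For each pair $\{t,-t\}$ of distinct nodes, draw $s_t$ independently and uniformly modulo one, and set $s_{-t}=-s_t$. If $t=-t$, set $s_t=(k-1)/2$. The sheared grid $T_{j+1}$ is symmetric and again has at most one node equal to its negative.

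Fix $(x,y)$, and put $W_t=|\ell(x-t)|$ and $g=\lambda_k/L_k$. The function $g$ has mean one and takes values in $[0,2]$. By (3),

$$
F_{T_{j+1}}(x,y)/L_k=\sum_tW_t\,g(y-s_t).
$$

The expectation is at most $\kappa_j+1$, where the added one accounts for a possible node $t=-t$. Distinct pairs contribute independent terms lying in intervals of lengths $2(W_t+W_{-t})$. By (2), the squares of these lengths sum to at most $8$. Hoeffding's inequality gives, for $v>0$,

$$
\Pr\big(F_{T_{j+1}}(x,y)/L_k>\kappa_j+1+v\big)\le e^{-v^2/4}.
$$

*A finite net.* Let $N=\lceil2(j+1)P_j\rceil$, and consider the frequencies with all coordinates in $N^{-1}\mathbb Z$. Since $F_{T_{j+1}}$ has period one in $y$, only $K=n_jN^{j+1}$ of them need to be checked. Take $v=2\sqrt{\log2K}$. By a union bound, some choice of shifts gives

$$
F_{T_{j+1}}\le L_k(\kappa_j+1+v)\quad\text{on the net}. \tag{10}
$$

Fix such a choice. By (9), both $j+1$ and $\log N$ are $O(\log P_j)$. Hence $\log 2K=O(P_j)$ and $1+v=O(\sqrt{P_j})$.

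*From the net to all frequencies.* Let $z$ maximize $F_{T_{j+1}}$, and let $z+\Delta$ be a nearest net point. Then $\|\Delta\|_1\le(j+1)/(2N)\le1/(4P_j)$. Choose real representatives of the nodes, and signs $\epsilon_t$, so that

$$
f(\tau)=\sum_{t\in T_{j+1}}\epsilon_t\prod_{i\le j+1}D_{k_i}(z_i+\tau\Delta_i-t_i)
$$

has $f(0)=\kappa_{j+1}$. We have $|f(\tau)|\le F_{T_{j+1}}(z+\tau\Delta)\le\kappa_{j+1}$ for all real $\tau$, so $f'(0)=0$.

Bernstein's inequality states that a trigonometric sum with angular frequencies in $[-\omega,\omega]$ satisfies $\|f''\|_\infty\le\omega^2\|f\|_\infty$. Here we may take $\omega=\pi\|\Delta\|_1\le1/P_j$. Taylor's formula gives

$$
F_{T_{j+1}}(z+\Delta)\ge f(1)\ge\kappa_{j+1}\Big(1-\frac1{2P_j^2}\Big).
$$

*Summing the losses.* Combining this with (10), we get

$$
\frac{\kappa_{j+1}}{P_{j+1}}\le\big(1+P_j^{-2}\big)\Big(\frac{\kappa_j}{P_j}+O\big(P_j^{-1/2}\big)\Big).
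$$

By (9), $\sum_jP_j^{-2}=O(P_1^{-2})$ and $\sum_jP_j^{-1/2}=O(P_1^{-1/2})$. Iterating gives $\kappa_d/P_d\le\pi/2+O(P_1^{-1/2})$. Since $P_1\ge c_0\log k_1$, this is the stated bound. ∎

### A.7 Proof of Corollary 7

For $d\le3$ and large $k$, Theorems 4 and 6(b) give

$$
\Lambda_k/L_k\le\kappa^\star_{k,d}/L_k^d\le\pi/2+o(1).
$$

Lemma 2 gives $\Lambda_k/L_k\to\pi/2$ and $L_k\sim\frac4{\pi^2}\log k$, which proves part 1. Part 2 follows from Theorems 3 and 6(b). ∎
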